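# Cautious and bold distributed belief: expressivity, axioms and complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cautious and bold distributed belief pool a group's information through its maximally consistent subgroups. Over arbitrary models, the bold, cautious and standard languages are known to form a strict expressivity hierarchy. This paper sharpens that result. With at least two agents, the hierarchy is strict on ten of the fifteen standard classes of models and collapses on the other five. On each class, and on the class of all finite models, the bold and cautious languages are exactly the fragments of first-order logic invariant under their bisimulations. Over arbitrary and over serial models, we characterise the standard formulas that can be rewritten in either weaker language; recognising them is PSPACE-complete for any fixed set of two or more agents. For each finite set of agents, we also give strongly complete systems with finitely many schemes for both languages over K, KD, K45 and KD45. Finally, over K and KD, with the agents part of the input, satisfiability is PSPACE-complete for the bold language but EXPTIME-complete for the cautious one.

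## 1 Introduction

In epistemic logic (Hintikka 1962), an agent's information is the set of worlds she has not ruled out. A group can pool its information by discarding every world that some member rules out. What holds in the remaining worlds is the group's *distributed belief* ($D$). Since beliefs can be mistaken, no world may remain, and then the group believes everything.

A familiar remedy is to appeal to maximal consistency, as Herzig et al. (2020) do for belief bases. For Kripke models, Lindqvist, Velázquez-Quesada and Ågotnes (2022, 2024) proposed two notions of this kind. A group has *cautious* distributed belief ($D^\forall$) in what all its maximally consistent subgroups believe distributively. It has *bold* distributed belief ($D^\exists$) in what at least one of them does. Their main result compares the three languages over arbitrary models:
$$\mathcal L_\exists\prec\mathcal L_\forall\prec\mathcal L_D .$$
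They also show that the modalities coincide on reflexive models and that the upper step is strict on KD45. Their models for the lower step are not serial, Euclidean or symmetric. They leave open the axiomatisation and the complexity of both new languages.

This paper determines where the hierarchy is strict and what its levels contain. Theorem 1 settles strictness on all fifteen standard classes. Over arbitrary and over serial models, Theorems 2 and 3 give a decidable criterion for a formula to be expressible at a lower level. Theorem 4 characterises the two lower levels within first-order logic. Theorems 5–8 answer the open questions, with axiom systems over K, KD, K45 and KD45 and tight complexity bounds over K and KD.

The proofs use the pseudo-models of the literature on standard distributed knowledge and belief (Fagin et al. 1992; Ågotnes and Wáng 2021a; see also Murai et al. 2026). The new difficulty is that the weaker languages cannot say which groups are consistent, so this information has to be reconstructed. Related modalities have been axiomatised before, notably *somebody knows* (Ågotnes and Wáng 2021b). Ding and Yang (2026) develop bisimulations and completeness methods for bundled modalities in general, although their case studies do not include the two considered here.

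**Outline.** Section 2 fixes the definitions and standard tools. Section 3 compares the three languages. Sections 4 and 5 treat cautious and bold distributed belief, each giving an axiom system and then the complexity of satisfiability. Section 6 summarises. Two constructions are deferred to the appendix.

## 2 Basic definitions

Fix a set $A$ of $n\ge1$ agents and a countably infinite set of atoms. A *group* is a non-empty subset of $A$. The letters $E,F,G,H,I,J$ range over groups, and $\subset$ is proper inclusion. The languages $\mathcal L_D$, $\mathcal L_\forall$ and $\mathcal L_\exists$ extend propositional logic (with $\top$) by all the modalities $D_G$, $D^\forall_G$ and $D^\exists_G$, respectively.

**Definition 1 (Models).** A *belief model* $\langle W,R,V\rangle$ is a Kripke model with a relation $R_a$ for each agent. Its *conjecture sets* are $C_G(w)=\{u: wR_au\text{ for all }a\in G\}$.

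More generally, a *pseudo-model* $\langle W,C,V\rangle$ has arbitrary sets $C_G(w)\subseteq W$, subject to $C_G(w)\subseteq C_H(w)$ whenever $H\subseteq G$. It is *serial* if every $C_{\{a\}}(w)$ is non-empty. It is *introspective* if $u\in C_G(w)$ implies $C_G(u)=C_G(w)$.

Combining seriality (D), transitivity (4), Euclidicity (5), symmetry (B) and reflexivity gives fifteen *standard classes* of belief models. They are K, KD, K4, KD4, K5, KD5, K45, KD45, KB, KDB, K4B, and the reflexive classes T, B, S4, S5. The introspective belief models are those in K45.

A *complex* is a possibly empty family of groups closed under subgroups. For a complex $\mathcal K$, let $\max_G\mathcal K$ be the set of maximal elements of $\{H\in\mathcal K:H\subseteq G\}$. A group $G$ is *consistent* at $w$ if $C_G(w)\ne\varnothing$. These groups form a complex $\mathcal K(w)$.

**Definition 2 (Semantics).** In a pseudo-model, write $[\![\varphi]\!]$ for the extension of $\varphi$. Then

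- $w\models D_G\varphi$ iff $C_G(w)\subseteq[\![\varphi]\!]$;
- $w\models D^\forall_G\varphi$ iff $C_H(w)\subseteq[\![\varphi]\!]$ for all $H\in\max_G\mathcal K(w)$;
- $w\models D^\exists_G\varphi$ iff $C_H(w)\subseteq[\![\varphi]\!]$ for some $H\in\max_G\mathcal K(w)$.

In the last clause one may equivalently allow any consistent $H\subseteq G$. The three modalities agree wherever $G$ is consistent. The translations of Lindqvist et al. (2024) remain valid in pseudo-models:
$$D^\forall_G\varphi\leftrightarrow\bigwedge_{H\subseteq G}\Big(\big(\neg D_H\bot\wedge\bigwedge_{H\subset F\subseteq G}D_F\bot\big)\to D_H\varphi\Big),\qquad D^\exists_G\varphi\leftrightarrow\bigvee_{H\subseteq G}(D^\forall_H\varphi\wedge\neg D^\forall_H\bot).\tag{1}$$
Write $\mathcal L\preccurlyeq\mathcal L'$ over a class if each formula of $\mathcal L$ is equivalent there to one of $\mathcal L'$, and write $\prec$ if moreover the converse fails. By (1), $\mathcal L_\exists\preccurlyeq\mathcal L_\forall\preccurlyeq\mathcal L_D$ over every class.

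A *morphism* of pseudo-models is a map $f$ such that $w$ and $f(w)$ agree on atoms and $f[C_G(w)]=C_G(f(w))$. Morphisms preserve truth values in $\mathcal L_D$, and hence in all three languages.

Given a Kripke model $\mathcal Q$ with an arbitrary relation $Q_G$ for each group, define a belief model $\widehat{\mathcal Q}$. Its worlds are the pairs $(w,H)$, each with the atoms of $w$, and
$$(w,J)\,R_a\,(u,H)\quad\text{iff}\quad a\in H\text{ and }u\in Q_H(w).$$
This applies to pseudo-models, with $Q_G=C_G$. The following result is standard, and is proved in the appendix.

**Proposition 1.** *Let $\mathcal N$ be a pseudo-model.*

1. *The projection $(w,H)\mapsto w$ is a morphism from $\widehat{\mathcal N}$ onto $\mathcal N$.*
2. *If $\mathcal N$ is introspective, there is a morphism onto $\mathcal N$ from a model in K45.*

*In both cases the belief model is serial if $\mathcal N$ is.*

The least filtration of a (serial) pseudo-model through the subformulas of an $\mathcal L_D$-formula is a finite (serial) pseudo-model. So all three languages have the finite model property over K and KD.

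We also use two facts about basic modal logic (Ladner 1977; Halpern and Moses 1992). Satisfiability with one modality is PSPACE-hard, over arbitrary and over serial models. Satisfiability with several modalities over arbitrary models is decidable in space polynomial in the number of distinct subformulas.

## 3 Relationship between $\mathcal L_\exists$, $\mathcal L_\forall$ and $\mathcal L_D$

### 3.1 The hierarchy under frame conditions

On the standard classes, the two steps of the hierarchy stand or fall together.

**Theorem 1.** *If $n=1$, or over any of T, B, S4, S5 and K4B, the three languages are equally expressive. If $n\geq2$, then $\mathcal L_\exists\prec\mathcal L_\forall\prec\mathcal L_D$ over each of the other ten standard classes, and also over its finite models.*

*Proof.* In the five listed classes, $wR_au$ implies $wR_aw$. So in those classes, and trivially when $n=1$, a group is consistent iff all its members are. Thus $D_G\varphi$ is equivalent to $D^\exists_G\varphi\vee\bigvee_{a\in G}\neg D^\exists_{\{a\}}\top$.

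Each remaining class includes KD45 or KDB. Fix distinct agents $a,b$. For each of these two classes and each $e\in\{0,1\}$, define a frame $\mathcal F_e$ on $\{0,1\}^2$:

| Class | $C_{\{a\}}(i,j)$ | $C_{\{c\}}(i,j)$ for $c\neq a$ |
|---|---|---|
| KD45 | $\{(0,0),(1,0)\}$ | $\{(1,e)\}$ |
| KDB | $\{(0,j),(1,j)\}$ | $\{(i,\ j+e \bmod 2)\}$ |

In $\mathcal F_0$ every group is consistent. In $\mathcal F_1$ the consistent groups are $\{a\}$ and those omitting $a$.

First make all atoms false. By seriality and induction, each $\mathcal L_\forall$-formula has a single truth value across all worlds of both models. But $D_{\{a,b\}}\bot$ distinguishes the models.

Next make $p$ true exactly at the worlds $(1,j)$, keeping the other atoms false. By induction, the truth value of an $\mathcal L_\exists$-formula at $(i,j)$ is independent of $j$ and $e$. Indeed, $D^\exists_{\{a\}}\psi$ says that $\psi$ holds for both first coordinates. For $G\ne\{a\}$, the formula $D^\exists_G\psi$ says that $\psi$ holds for first coordinate $1$ in the KD45 case, and for first coordinate $i$ in the KDB case. But $D^\forall_{\{a,b\}}p$ holds at $(1,0)$ exactly when $e=0$. ∎

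### 3.2 Deciding what the weaker languages express

Let $X\in\{\forall,\exists\}$. Define $N^X_G(w)$ as the family of sets $U\subseteq W$ that include $C_H(w)$ for all, respectively some, $H\in\max_G\mathcal K(w)$. Thus $w\models D^X_G\varphi$ iff $[\![\varphi]\!]\in N^X_G(w)$.

**Definition 3 (Twins).** Two pseudo-models are *$X$-twins* if they have the same worlds, the same valuation and the same families $N_G^X(w)$.

Twins agree on $\mathcal L_X$ but may disagree about which groups are consistent. Over K and KD, this is the only obstacle to definability.

**Theorem 2.** *Let $\mathbf C$ be K or KD, and let $\varphi\in\mathcal L_D$ have modal depth $d$. The following are equivalent.*

1. *$\varphi$ is equivalent over $\mathbf C$ to an $\mathcal L_X$-formula.*
2. *$\varphi$ has the same extension in any two finite $X$-twins (both serial, if $\mathbf C$ is KD).*
3. *$\varphi$ is equivalent over $\mathbf C$ to an $\mathcal L_X$-formula of depth at most $d$ using only the atoms of $\varphi$.*

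*Proof.* Clearly 3 implies 1. By Proposition 1, equivalences over $\mathbf C$ extend to (serial) pseudo-models, so 1 implies 2.

Assume 2, and consider only the atoms of $\varphi$. The *$k$-type* $\tau_k(w)$ of a world is the set of $\mathcal L_X$-formulas of depth at most $k$ true there. The set $T_k$ of $k$-types realised in $\mathbf C$ is finite, and each type is defined by one formula of depth at most $k$. For each $t\in T_k$, fix a pointed model $r(t)$ in $\mathbf C$ of that type.

Take a finite model $\mathcal M$ in $\mathbf C$, with domain $W$. For $0\le j\le d$, define a pseudo-model $\mathcal M_j$ with disjoint layers $0,\dots,d$. Layer $k$ is $W\times\{k\}$ if $k>j$, and $T_k$ otherwise. Accordingly, put $g^j_k(w)=(w,k)$ if $k>j$, and $g^j_k(w)=\tau_k(w)$ otherwise. Atoms are inherited from worlds and types, and
$$
\begin{aligned}
C_G(w,k)&=g^j_{k-1}[C_G(w)] &&\text{for }k>j,\\
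C_G(t)&=\tau_{k-1}[C_G(r(t))] &&\text{for }t\in T_k,\ 1\le k\le j,\\
C_G(t)&=\{t\} &&\text{for }t\in T_0.
\end{aligned}
$$
Each $\mathcal M_j$ is finite, and serial if $\mathbf C$ is KD. We claim that
$$\mathcal M,w\models\varphi\quad\text{iff}\quad\mathcal M_j,g^j_d(w)\models\varphi .$$
For $j=0$, induction on $k$ shows that $w$ and $g_k^0(w)$ agree on $\mathcal L_D$-formulas of depth at most $k$.

To pass from $j$ to $j+1$, let $\mathcal M'_j$ result from $\mathcal M_j$ by replacing each $C_G(w,j+1)$ with $\tau_j[C_G(r(\tau_{j+1}(w)))]$. For a set $U$ of worlds of $\mathcal M_j$, let $\chi_U$ be the disjunction of the formulas defining the types in $U\cap T_j$. In $\mathcal M_j$, we have $U\in N^X_G(w,j+1)$ iff $\mathcal M,w\models D^X_G\chi_U$. In $\mathcal M'_j$, we have it iff $r(\tau_{j+1}(w))\models D^X_G\chi_U$. These conditions agree, because the formula has depth at most $j+1$.

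Thus $\mathcal M_j$ and $\mathcal M'_j$ are twins, and they agree on $\varphi$. Moreover, sending $(w,j+1)$ to $\tau_{j+1}(w)$ and fixing all other worlds is a morphism from $\mathcal M'_j$ to $\mathcal M_{j+1}$. This proves the claim.

The pseudo-model $\mathcal M_d$ does not depend on $\mathcal M$. Hence, on finite models in $\mathbf C$, $\varphi$ is equivalent to the disjunction of the formulas defining those $t\in T_d$ with $\mathcal M_d,t\models\varphi$. The finite model property extends the equivalence to $\mathbf C$. ∎

Twins share their worlds, so the criterion can be turned into a modal satisfiability test.

**Theorem 3.** *Fix $A$ with $n\ge2$, and fix $X$. Over K, and over KD, deciding whether an $\mathcal L_D$-formula has an equivalent in $\mathcal L_X$ is PSPACE-complete.*

*Proof.* **Upper bound.** Let $\Pi$ be the fixed finite set of pairs of complexes $\pi=(\pi_0,\pi_1)$ other than $(\varnothing,\varnothing)$. A Kripke model with relations $Q_\pi$, for $\pi\in\Pi$, determines two pseudo-models by
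$$C^i_G(w)=\bigcup\{Q_\pi(w):G\in\pi_i\}\qquad(i=0,1).$$
Every pair of pseudo-models with the same worlds and valuation arises in this way from pairwise disjoint relations: put $u\in Q_\pi(w)$ iff $\pi_i=\{G:u\in C^i_G(w)\}$ for both $i$.

For $Y\subseteq\Pi$, let $Y^i_G=\{\pi\in Y:G\in\pi_i\}$. Call $Y$ *balanced* if the two systems of conjecture sets $(Y_G^0)_G$ and $(Y_G^1)_G$ yield the same families $N_G^X$ of subsets of $Y$. For KD, also require every $Y^i_{\{a\}}$ to be non-empty.

Let $Y(w)=\{\pi:Q_\pi(w)\neq\varnothing\}$. Then $C^i_G(w)$ is empty iff $Y(w)^i_G$ is, and
$$C^i_G(w)\subseteq U\quad\text{iff}\quad Y(w)^i_G\subseteq\{\pi\in Y(w):Q_\pi(w)\subseteq U\}.$$
So the pseudo-models are (serial) twins if every $Y(w)$ is balanced. The converse holds for disjoint relations, since the rightmost set then ranges over all subsets of $Y(w)$.

That $Y(w)$ is balanced is expressed by a fixed Boolean combination $\theta$ of the formulas $\langle\pi\rangle\top$. Let $\varphi^i$ result from reading each $D_G\psi$ in $\varphi$ as $\bigwedge_{\pi:G\in\pi_i}[\pi]\psi$, and put $[\Pi]\psi=\bigwedge_\pi[\pi]\psi$. Condition 2 of Theorem 2 fails iff
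$$\varphi^0\wedge\neg\varphi^1\wedge\bigwedge_{k<d}[\Pi]^k\theta\tag{2}$$
is satisfiable. Twins that disagree on $\varphi$ give a model of (2) directly. Conversely, satisfy (2) in a finite tree of depth at most $d$. Give each node at depth $d$ a loop labelled by the pair whose components both contain all groups. Now every $Y(w)$ is balanced, and (2) still holds at the root.

Formula (2) has linearly many distinct subformulas, so polynomial space suffices.

**Lower bound.** Given $\psi$ whose only modality is $D_{\{a\}}$, take $b\neq a$ and let $\varphi=\neg D_{\{a\}}\neg\psi\wedge D_{\{a,b\}}\bot$. If $\psi$ is unsatisfiable, $\varphi$ is equivalent to $\bot$.

Otherwise, satisfy the first conjunct at a world $w$ of a finite (serial) model with one relation $Q$. Put $C^0_G=Q$ for all $G$. Put $C^1_G=Q$ for singletons, and make $C^1_G$ empty for larger groups. These are twins for either $X$, and $\varphi$ holds at $w$ only in the second. Thus $\varphi$ has an equivalent in $\mathcal L_X$ iff $\psi$ is unsatisfiable. ∎

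For fixed $A$, the translations (1) increase the number of distinct subformulas only linearly. The upper bound therefore also applies to deciding whether a cautious formula has a bold equivalent.

### 3.3 Relationship with first-order logic

The two bisimulations of Lindqvist et al. (2024) can be stated together. A relation $Z$ between belief models is an *$X$-bisimulation* if, whenever $Zww'$, the two worlds agree on atoms and, for all $G$, $U$ and $U'$,
$$U\in N_G^X(w)\Rightarrow Z[U]\in N_G^X(w'),\qquad U'\in N_G^X(w')\Rightarrow Z^{-1}[U']\in N_G^X(w).$$
They prove that $\mathcal L_X$ is invariant under these relations. Here is the converse for first-order properties.

**Theorem 4.** *Let $\mathbf C$ be a standard class, or the class of all finite belief models. A first-order formula $\alpha(x)$ in the vocabulary of belief models is equivalent over $\mathbf C$ to an $\mathcal L_X$-formula iff it is invariant under $X$-bisimulations between models in $\mathbf C$.*

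*Proof.* Assume $\alpha$ is invariant.

**Standard classes.** These are first-order definable, so we follow the usual proof of van Benthem's theorem (Blackburn et al. 2001, Section 2.6). If $\alpha$ has no equivalent in $\mathcal L_X$, compactness gives $\mathcal L_X$-equivalent pointed models in $\mathbf C$ that disagree on $\alpha$. We may take them $\omega$-saturated. It suffices to show that $\mathcal L_X$-equivalence, $Z$, is an $X$-bisimulation between them.

Let $Zww'$ and $U\in N^X_G(w)$. Shrinking $U$, assume it is a union of sets $C_H(w)$, and so definable from $w$. For each $H\in\max_G\mathcal K(w')$ with $C_H(w')\not\subseteq Z[U]$, choose a world $u'$ in the difference. The $\mathcal L_X$-theory of $u'$ is not realised in $U$. By saturation, some $\psi_H\in\mathcal L_X$ holds throughout $U$ and fails at $u'$.

Let $\psi$ be the conjunction of these formulas. Then $D^X_G\psi$ holds at $w$, hence at $w'$. Every $H\in\max_G\mathcal K(w')$ with $C_H(w')\subseteq[\![\psi]\!]$ satisfies $C_H(w')\subseteq Z[U]$. Thus $Z[U]\in N^X_G(w')$. The other clause is symmetric.

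**Finite models.** An ordinary bisimulation for all the relations $C_G$ is an $X$-bisimulation, since related worlds have the same consistent groups. The model $\widehat{\mathcal Q}$ consists of a fixed number of copies of the domain of $\mathcal Q$, with definable relations. So some first-order $\alpha^*(x)$ holds at $w$ in $\mathcal Q$ iff $\alpha$ holds at $(w,A)$ in $\widehat{\mathcal Q}$.

An ordinary bisimulation $Z$ between $\mathcal Q$ and $\mathcal Q'$ lifts to one for all the $C_G$, by linking $(w,H)$ with $(w',H)$ when $Zww'$. Hence $\alpha^*$ is bisimulation invariant on finite Kripke models. By Rosen (1997), every first-order formula with this property is equivalent on finite Kripke models to a basic modal formula. Read that formula as $\varphi\in\mathcal L_D$.

By Proposition 1 and invariance, $\alpha$ and $\varphi$ agree on finite belief models. If $\mathcal N,\mathcal N'$ are finite twins, link every $(w,H)$ in $\widehat{\mathcal N}$ with every $(w,H')$ in $\widehat{\mathcal N'}$. This is an $X$-bisimulation, because images and preimages under morphisms preserve membership in the families $N^X_G$. So $\varphi$ has the same extension in $\mathcal N$ and $\mathcal N'$, and Theorem 2 applies. ∎

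## 4 Cautious distributed belief

In this section, write $\Box_G$ for $D^\forall_G$.

### 4.1 Axiom system

Let $\mathbf C$ be K, KD, K45 or KD45. We call KD and KD45 the *serial case*, and K45 and KD45 the *introspective case*.

Although $\mathcal L_\forall$ cannot define inconsistency, some of its formulas imply it. For instance, a group that fails to share a belief of a subgroup must be inconsistent. The next definition collects such evidence.

**Definition 4 (Certificates).** The *certificates for $H$* are generated, simultaneously for all groups, by these clauses.

- **(c1)** $\Box_H\bot$ is one, and so is $\Box_J\varphi\wedge\neg\Box_H\varphi$ for $J\subseteq H$.
- **(c2)** Every certificate for a subgroup of $H$ is one.
- **(c3)** If $H\subset G$ and $\iota_a$ is a certificate for $H\cup\{a\}$ for each $a\in G\setminus H$, then $\Box_G\varphi\wedge\neg\Box_H\varphi\wedge\bigwedge_{a\in G\setminus H}\iota_a$ is one.

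In the introspective case there are two more clauses.

- **(c4)** Both $\Box_H\varphi\wedge\neg\Box_H\Box_H\varphi$ and $\neg\Box_H\varphi\wedge\neg\Box_H\neg\Box_H\varphi$ are certificates for $H$.
- **(c5)** If $\iota$ is a certificate for $H$, so is $\neg\Box_H\neg\iota$.

The *height* of a certificate is the height of its tree of clause applications, with (c1) and (c4) having height $1$.

**Definition 5 (Cautious system).** The system for $\mathbf C$ has propositional tautologies, modus ponens, and the K axiom and necessitation for each $\Box_G$. It also has
$$\bigwedge_{H\subseteq G}\Big(\iota_H\vee\bigvee_{H\subseteq F\subseteq G}\Box_F\varphi\Big)\to\Box_G\varphi,\tag{Cov}$$
where each $\iota_H$ is a certificate for $H$ of height at most $(2n+2)2^n$. In the serial case, add $\neg\Box_{\{a\}}\bot$.

Because heights are bounded, there are finitely many schemes for each $A$.

**Example 1.** The formula $\iota=\Box_{\{a\}}\psi\wedge\neg\Box_{\{a,b\}}\psi$ is a certificate for $\{a,b\}$. By (c3), $\Box_{\{a,b\}}\varphi\wedge\neg\Box_{\{b\}}\varphi\wedge\iota$ is a certificate for $\{b\}$. Then (Cov), with $G=\{b\}$, yields $\iota\wedge\Box_{\{a,b\}}\varphi\to\Box_{\{b\}}\varphi$. In words, a pair that drops a belief of $a$ believes only things that $b$ believes.

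**Theorem 5.** *For $\mathbf C$ among K, KD, K45 and KD45, the cautious system is sound and strongly complete.*

*Proof.* **Soundness.** By induction, a certificate for $H$ is false wherever $H$ is consistent. For (c1) and (c2), subgroups of a consistent group are consistent and have larger conjecture sets. For (c3), the $\iota_a$ make $H$ maximally consistent in $G$, so $\Box_G\varphi$ implies $\Box_H\varphi$. For (c4) and (c5), every $u\in C_H(w)$ has $C_H(u)=C_H(w)\ne\varnothing$.

Suppose the antecedent of (Cov) holds at $w$, and let $H\in\max_G\mathcal K(w)$. Since $\iota_H$ is false, $\Box_F\varphi$ holds for some $F$ with $H\subseteq F\subseteq G$. As $H\in\max_F\mathcal K(w)$, we get $C_H(w)\subseteq[\![\varphi]\!]$. The other axioms and the rules are immediate.

**Completeness.** Let $\Gamma,\Delta$ range over maximal consistent sets of formulas, and put
$$S_G(\Gamma)=\{\Delta:\varphi\in\Delta\text{ whenever }\Box_G\varphi\in\Gamma\}.$$
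By normality, $\Box_G\varphi\in\Gamma$ iff $\varphi$ belongs to every member of $S_G(\Gamma)$. So $S_H(\Gamma)\subseteq S_G(\Gamma)$ iff $\Gamma$ contains no formula $\Box_G\varphi\wedge\neg\Box_H\varphi$.

Call a complex $\mathcal K$ *admissible at $\Gamma$* if both of the following hold.

- **(a)** For $J\subseteq H\in\mathcal K$, we have $\varnothing\ne S_H(\Gamma)\subseteq S_J(\Gamma)$. In the introspective case, also $S_H(\Delta)=S_H(\Gamma)$ for all $\Delta\in S_H(\Gamma)$.
- **(b)** For all $G$ and $H\in\max_G\mathcal K$, we have $S_H(\Gamma)\subseteq S_G(\Gamma)$.

The empty complex is admissible. So is a union of admissible complexes, since a group maximal in the union is maximal in any of them that contains it. Let $\mathcal K^0(\Gamma)$ be the largest admissible complex. In the introspective case, let $\mathcal K^{k+1}(\Gamma)$ be the largest admissible complex whose members $H$ all satisfy
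$$H\in\mathcal K^k(\Delta)\quad\text{for every }\Delta\in S_H(\Gamma).\tag{$*_k$}$$
Otherwise put $\mathcal K^{k}=\mathcal K^0$ for all $k$. By induction, $\mathcal K^{k+1}(\Gamma)\subseteq\mathcal K^k(\Gamma)$.

*Step 1. If $H\notin\mathcal K^k(\Gamma)$, then $\Gamma$ contains a certificate for $H$ of height at most $(k+1)2^n$.*

Use induction on $k$. For $j\ge1$, let $\mathcal J_j$ consist of the groups with no certificate in $\Gamma$ of height at most $k2^n+j$. These families decrease and there are $2^n-1$ groups, so $\mathcal J_j=\mathcal J_{j+1}$ for some $j\le2^n$.

This family is a complex by (c2). It satisfies (a) by (c1) and (c4), and (b) by (c3). In the introspective case with $k\ge1$, its members satisfy $(*_{k-1})$. Indeed, if $H\notin\mathcal K^{k-1}(\Delta)$ for some $\Delta\in S_H(\Gamma)$, then the induction hypothesis and (c5) give $H\notin\mathcal J_1$. Hence $\mathcal J_j\subseteq\mathcal K^k(\Gamma)$, as required.

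*Step 2. For $k\le2n+1$, we have $\Box_G\varphi\in\Gamma$ iff $\Box_F\varphi\in\Gamma$ for all $F\in\max_G\mathcal K^k(\Gamma)$.*

The forward direction is (b). For the converse, each $H\subseteq G$ either has a certificate in $\Gamma$ by Step 1, or lies within some $F\in\max_G\mathcal K^k(\Gamma)$. So (Cov) applies.

Taking $G=\{a\}$ and $\varphi=\bot$ shows that, for these $k$, $S_{\{a\}}(\Gamma)\ne\varnothing$ implies $\{a\}\in\mathcal K^k(\Gamma)$.

*Step 3. Let $\mathcal K\subseteq\mathcal K'$ be admissible at $\Gamma$, and let $I$ be minimal in $\mathcal K'\setminus\mathcal K$, with $|I|\ge2$. Then*
$$\mathcal K^+=\mathcal K\cup\{F\in\mathcal K':I\subseteq F\text{ and }F\setminus\{b\}\in\mathcal K\text{ for all }b\in I\}$$
*is admissible at $\Gamma$ and contains $I$.*

Minimality gives $I\in\mathcal K^+$. A subgroup of a new member either includes $I$ and is new, or omits some $b\in I$ and belongs to $\mathcal K$. So $\mathcal K^+$ is a complex, and it inherits (a) from $\mathcal K'$.

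For (b), drop the argument $\Gamma$ and take $F\in\max_G\mathcal K^+$. If $F\in\mathcal K$, use (b) for $\mathcal K$. Otherwise, (b) for $\mathcal K'$ gives $E\in\mathcal K'$ with $F\subseteq E\subseteq G$ and $S_E\subseteq S_G$. Choose such an $E$ minimal.

Given $b\in I$, extend $F\setminus\{b\}$ to some $J\in\max_E\mathcal K$. If $J$ omitted some $c\in E\setminus F$, then (a) for $\mathcal K'$ and (b) for $\mathcal K$ would give
$$S_{E\setminus\{c\}}\subseteq S_J\subseteq S_E\subseteq S_G,$$
contradicting minimality. Hence $E\setminus\{b\}\subseteq J$, so $E\setminus\{b\}\in\mathcal K$. As $b$ was arbitrary, $E\in\mathcal K^+$. Thus $E=F$ and $S_F\subseteq S_G$.

*Step 4. For every $\Gamma$, $\mathcal K^{2n}(\Gamma)=\mathcal K^{2n+1}(\Gamma)$.*

Only the introspective case needs proof. Call $(\Gamma,I)$ *$k$-critical* if $I$ is minimal in $\mathcal K^k(\Gamma)\setminus\mathcal K^{k+1}(\Gamma)$. We first show that, for $1\le k\le2n$, such a pair yields a $(k-1)$-critical pair $(\Delta,I')$ with $\Delta\in S_I(\Gamma)$ and $I\subseteq I'$.

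By the last remark in Step 2, $|I|\ge2$. Apply Step 3 to $\mathcal K^{k+1}(\Gamma)\subseteq\mathcal K^k(\Gamma)$. The result is admissible and strictly larger than $\mathcal K^{k+1}(\Gamma)$, so some new member $F$ violates $(*_k)$. Choose $\Delta\in S_F(\Gamma)\subseteq S_I(\Gamma)$ with $F\notin\mathcal K^k(\Delta)$.

Since $F\in\mathcal K^k(\Gamma)$, we have $F\in\mathcal K^{k-1}(\Delta)$. For $b\in I$, we have $F\setminus\{b\}\in\mathcal K^{k+1}(\Gamma)$ and $\Delta\in S_{F\setminus\{b\}}(\Gamma)$, so $F\setminus\{b\}\in\mathcal K^k(\Delta)$. Therefore a minimal subgroup $I'$ of $F$ outside $\mathcal K^k(\Delta)$ includes $I$, and $(\Delta,I')$ is $(k-1)$-critical.

If Step 4 failed, iteration would give $k$-critical pairs $(\Gamma_k,I_k)$ for $k=2n,\dots,0$, with $I_k\subseteq I_{k-1}$ and $\Gamma_{k-1}\in S_{I_k}(\Gamma_k)$. Suppose $I_k=I_{k-1}=I_{k-2}=I$. Then (a) gives
$$\Gamma_{k-2}\in S_I(\Gamma_{k-1})=S_I(\Gamma_k).$$
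Since $I\in\mathcal K^k(\Gamma_k)$, it follows that $I\in\mathcal K^{k-1}(\Gamma_{k-2})$, contradicting $(k-2)$-criticality. So the groups grow at least once in every two steps. This gives $|I_0|>n$, which is impossible.

*Step 5. The model.*

Put $C_G(\Gamma)=S_G(\Gamma)$ if $G\in\mathcal K^{2n}(\Gamma)$, and $C_G(\Gamma)=\varnothing$ otherwise. With the canonical valuation, (a) makes this a pseudo-model whose consistent groups at $\Gamma$ are those in $\mathcal K^{2n}(\Gamma)$. By Step 2 and induction on formulas, $\Gamma\models\varphi$ iff $\varphi\in\Gamma$.

In the serial case the pseudo-model is serial, by the extra axiom and Step 2. In the introspective case, let $\Delta\in C_G(\Gamma)$. Step 4 gives $G\in\mathcal K^{2n}(\Delta)$, and then (a) gives $C_G(\Delta)=C_G(\Gamma)$. By Proposition 1, every consistent set of formulas is satisfiable in $\mathbf C$. ∎

### 4.2 Complexity

When the agents are part of the input, groups are written as lists. For worlds of a belief model, let $L(w,u)=\{a:wR_au\}$. The maximally consistent subgroups of $G$ at $w$ are the maximal non-empty sets $L(w,v)\cap G$. Hence:

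> **(†)** $\Box_G$ quantifies at $w$ over exactly those $u$ for which $L(w,u)\cap G$ is non-empty and maximal among the sets $L(w,v)\cap G$.

So a successor that violates a cautious belief must be outranked by another successor, which may need to be outranked in turn. Such chains can simulate long computations.

**Theorem 6.** *Over K and over KD, satisfiability for $\mathcal L_\forall$ is PSPACE-complete for fixed $A$, and EXPTIME-complete when $A$ is part of the input. In the latter setting, hardness holds already at modal depth one, over every class of belief models that includes KD45.*

*Proof.* For fixed $A$, hardness holds because $\Box_{\{a\}}$ is the ordinary box. For membership, translate by (1) and test formula (2) without its conjunct $\neg\varphi^1$. This works because every pseudo-model is its own twin.

EXPTIME-hardness is proved in the appendix. For membership, we adapt elimination of Hintikka sets (Pratt 1979). Let $\Sigma$ be the set of subformulas of the input. A *Hintikka set* is a subset of $\Sigma$ respecting the Boolean connectives.

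Let $\mathcal E$ be a set of pairs $(H,s)$, with $H$ a group and $s$ a Hintikka set. A member $(H,s)$ is *$G$-maximal* if $H\cap G\ne\varnothing$ and no member $(H',s')$ has $H\cap G\subset H'\cap G$. Say that $\mathcal E$ *supports* a Hintikka set $t$ if, for all $\Box_G\psi\in\Sigma$,
$$\Box_G\psi\in t\quad\text{iff}\quad\psi\in s\text{ for every $G$-maximal }(H,s)\in\mathcal E.$$
For KD, also require every agent to occur in some first component.

Repeatedly delete any Hintikka set that has no support built from surviving sets. By (†), the sets realised in a model are never deleted. Conversely, choose a support $\mathcal E_t$ for each final survivor $t$. On pairs consisting of a group and a survivor, put $(J,t)R_a(H,s)$ iff $(H,s)\in\mathcal E_t$ and $a\in H$, and read the atoms from the second component. By (†) and induction, $(J,t)$ satisfies exactly the members of $\Sigma$ that lie in $t$. So the input is satisfiable iff it belongs to a survivor.

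It remains to find supports in exponential time. Using only surviving sets, proceed as follows.

1. For each $\Box_G\psi\in\Sigma\setminus t$, choose a witness $(H,s)$ with $H\cap G\ne\varnothing$ and $\psi\notin s$.
2. Start with all pairs. For each witness $(H,s)$ and its group $G$, discard the pairs $(H',s')$ with $H\cap G\subset H'\cap G$.
3. Repeatedly discard any currently $G$-maximal pair $(H',s')$ for which some $\Box_G\psi\in t$ has $\psi\notin s'$.

If all witnesses remain, and for KD every agent still occurs, the result supports $t$. Conversely, suppose $\mathcal E$ supports $t$, and choose each witness $G$-maximal in $\mathcal E$. Then step 2 discards no member of $\mathcal E$. Nor does step 3, since a member that is $G$-maximal in a superset of $\mathcal E$ is $G$-maximal in $\mathcal E$.

There are at most $2^{(n+|\Sigma|)|\Sigma|}$ choices of witnesses, and each is processed in exponential time. ∎

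Over K, the language $\mathcal L_D$ is a notational variant of $\mathcal{ALC}$ with role conjunction, whose satisfiability problem is in PSPACE (Donini et al. 1997). This gives the following.

**Corollary 1.** *Over K, with $A$ part of the input, no polynomial-time translation from $\mathcal L_\forall$ to $\mathcal L_D$ preserves both satisfiability and unsatisfiability, unless PSPACE = EXPTIME.*

## 5 Bold distributed belief

### 5.1 Axiom system

Again let $\mathbf C$ be K, KD, K45 or KD45. For bold belief it is enough to collect evidence of *consistency*. Define
$$\mathrm{need}_G(\chi):=D^\exists_G\chi\wedge\bigwedge_{H\subset G}\neg D^\exists_H\chi .$$
When this holds, the only possible witness for $D_G^\exists\chi$ is $G$ itself, so $G$ is consistent. Recovering a normal modality under a guard is reminiscent of the almost-definability method of Fan et al. (2015).

**Definition 6 (Bold system).** The *laws for $H$* are $D^\exists_H\top$ and all formulas
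$$D^\exists_H\varphi\wedge D^\exists_H\psi\to D^\exists_H(\varphi\wedge\psi).$$
In the introspective case they also include all formulas
$$D^\exists_H\varphi\to D^\exists_HD^\exists_H\varphi,\qquad\neg D^\exists_H\varphi\to D^\exists_H\neg D^\exists_H\varphi.$$
The system for $\mathbf C$ has propositional tautologies, modus ponens, and the rule from $\varphi\to\psi$ to $D^\exists_G\varphi\to D^\exists_G\psi$. Its other axioms are:

- **(B1)** $\neg D^\exists_G\bot$;
- **(B2)** $D^\exists_H\varphi\to D^\exists_G\varphi$, for $H\subseteq G$;
- **(B3)** $\mathrm{need}_G(\chi)\to\lambda$, where $\lambda$ is a law for some $H\subseteq G$;
- **(B4)** $D^\exists_{\{a\}}\top$, in the serial case only.

**Theorem 7.** *For $\mathbf C$ among K, KD, K45 and KD45, the bold system is sound and strongly complete.*

*Proof.* For soundness only (B3) needs comment. If $G$ is consistent at $w$, so is each $H\subseteq G$, and $D^\exists_H$ agrees with $D_H$ at $w$. In the introspective case, $C_H(u)=C_H(w)$ for all $u\in C_H(w)$. The laws follow.

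For completeness, call $G$ *regular* at a maximal consistent set $\Gamma$ if $\Gamma$ contains all laws for all $H\subseteq G$. The regular groups form a complex. For regular $G$, put
$$C_G(\Gamma)=\{\Delta:\varphi\in\Delta\text{ whenever }D^\exists_G\varphi\in\Gamma\},$$
and put $C_G(\Gamma)=\varnothing$ otherwise. By (B2), this defines a pseudo-model, with the canonical valuation.

For regular $G$, the set $\{\varphi:D^\exists_G\varphi\in\Gamma\}$ contains $\top$, omits $\bot$, and is closed under conjunction and provable implication. By Lindenbaum's lemma, $C_G(\Gamma)\neq\varnothing$, and $D^\exists_G\varphi\in\Gamma$ iff $\varphi$ belongs to every member of $C_G(\Gamma)$.

For arbitrary $G$, we have $D^\exists_G\varphi\in\Gamma$ iff $D^\exists_H\varphi\in\Gamma$ for some regular $H\subseteq G$. One direction is (B2). For the other, take a minimal $H\subseteq G$ with $D^\exists_H\varphi\in\Gamma$. Then $\mathrm{need}_H(\varphi)\in\Gamma$, so $H$ is regular by (B3). Induction on formulas now gives $\Gamma\models\varphi$ iff $\varphi\in\Gamma$.

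In the serial case, singletons are regular by (B4) and (B3). In the introspective case, let $\Delta\in C_G(\Gamma)$. For each $H\subseteq G$, we have $\Delta\in C_H(\Gamma)$, so the introspection laws make $\Gamma$ and $\Delta$ agree on all formulas $D_H^\exists\varphi$. The laws for $H$ are Boolean combinations of such formulas. Hence $G$ is regular at $\Delta$, and $C_G(\Delta)=C_G(\Gamma)$. Proposition 1 completes the proof. ∎

### 5.2 Complexity

A bold belief needs only one witnessing subgroup, and this can be guessed.

**Theorem 8.** *Over K and over KD, satisfiability for $\mathcal L_\exists$ is PSPACE-complete, whether $A$ is fixed or part of the input.*

*Proof.* Hardness follows by translating $D_{\{a\}}\psi$ as $D^\exists_{\{a\}}\top\to D^\exists_{\{a\}}\psi$.

For membership, we test a set $\Phi$ of subformulas and negated subformulas of the input. If $\Phi$ has no modalities, test it propositionally. Otherwise, guess truth values for its atoms and outermost modal formulas that make $\Phi$ true. Let $D^\exists_{G_i}\varphi_i$ be the modal formulas made true, and $D^\exists_{F_j}\psi_j$ those made false.

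Guess groups $H_i\subseteq G_i$. Let $\mathcal K$ be the complex generated by them and, for KD, by all singletons. For $H\in\mathcal K$, put $\Phi_H=\{\varphi_i:H_i\subseteq H\}$. Recursively test each $\Phi_H$, and each $\Phi_H\cup\{\neg\psi_j\}$ with $H\subseteq F_j$.

If $\Phi$ holds at $w$, choose consistent witnesses $H_i$. Every $H\in\mathcal K$ is then consistent, and $\Phi_H$ holds throughout $C_H(w)$. If $H\subseteq F_j$, some world in $C_H(w)$ falsifies $\psi_j$. So all tests succeed.

Conversely, take disjoint pointed models for all the tests. Add a root with the guessed atoms, linked to the point of each test for $H$ by exactly the agents in $H$. The consistent groups at the root are those in $\mathcal K$. Each $H_i$ witnesses $D^\exists_{G_i}\varphi_i$, and no consistent subgroup of $F_j$ believes $\psi_j$ distributively. So the root satisfies $\Phi$. For KD, the model is serial.

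Modal depth decreases at every call, and the tests can be run one at a time. The procedure therefore uses polynomial space, and NPSPACE = PSPACE. ∎

## 6 Summary and further work

With at least two agents, the hierarchy $\mathcal L_\exists\prec\mathcal L_\forall\prec\mathcal L_D$ is strict on exactly ten standard classes. On all fifteen, the two lower levels are characterised within first-order logic by their bisimulations. Over K and KD, expressibility at either level is decidable and never requires greater modal depth.

Both languages have finite systems of axiom schemes over K, KD, K45 and KD45. Over K and KD, satisfiability is complete for the following classes.

| Language | $A$ fixed | $A$ part of the input |
|---|---|---|
| $\mathcal L_\exists$ | PSPACE | PSPACE |
| $\mathcal L_\forall$ | PSPACE | EXPTIME |

Several questions remain. The layered construction of Theorem 2 does not preserve introspection, so deciding definability over K45 and KD45 needs another argument. The exact complexity of satisfiability on those two classes is not settled here, nor are axiom systems for the other six classes on which the hierarchy is strict. Finally, the cautious system is very large, and it would be useful to know how far it can be reduced.

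## A Appendix

### Proof of Proposition 1

For item 1, $C_G(w,J)$ consists of the pairs $(u,H)$ with $G\subseteq H$ and $u\in C_H(w)$. Its projection is $\bigcup_{H\supseteq G}C_H(w)=C_G(w)$.

For item 2, take as worlds all paths $\pi=w_0G_1w_1\cdots G_kw_k$, with $k\ge0$ and $w_i\in C_{G_i}(w_{i-1})$. Let $f(\pi)=w_k$, and give $\pi$ the atoms of $w_k$. Obtain $\pi^a$ by deleting final steps for as long as their labels contain $a$. Put
$$\pi R_a\rho\quad\text{iff}\quad\pi^a=\rho^a\ne\rho .$$
Related paths have the same $a$-successors, so $R_a$ is transitive and Euclidean.

If $u\in C_G(f(\pi))$, then $\pi Gu\in C_G(\pi)$. Conversely, let $\rho\in C_G(\pi)$, and let $\sigma$ be the longest of the paths $\pi^a=\rho^a$ for $a\in G$. Both $\pi$ and $\rho$ extend $\sigma$ by steps whose labels include $G$, and $\rho$ does so by at least one step. By introspection, such steps leave $C_G$ unchanged. Thus $f(\rho)\in C_G(f(\sigma))=C_G(f(\pi))$, and $f$ is a surjective morphism.

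In both items, seriality follows from the morphism condition. ∎

### Proof of the EXPTIME lower bound in Theorem 6

**An auxiliary problem.** Consider $m\geq2$ variables with explicitly listed finite domains. A *configuration* is a total assignment, viewed as a set of pairs $(x,v)$. A *rule* $r$ consists of a variable $x_r$, a set $V_r$ of values for it, and a partial assignment $\gamma_r$ that gives $x_r$ a value outside $V_r$.

A set $Z$ of configurations is *closed* if, whenever $\gamma_r\subseteq c\in Z$, there is $v\in V_r$ with $c[x_r:=v]\in Z$. We first show that deciding whether a given configuration $c_0$ belongs to a closed set is EXPTIME-hard.

Every EXPTIME language is accepted by an alternating polynomial-space machine that halts on all branches (Chandra et al. 1981). Use one variable for each tape cell, and one control variable. The control values are pairs $(q,i)$ and $(\delta,i)$, where $q$ is a state, $\delta$ a transition and $i$ a head position. The rules are as follows.

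- For control $(q,i)$ with $q$ existential, and each symbol in cell $i$, one rule changes the control to some $(\delta,i)$ with $\delta$ applicable.
- For universal $q$, there is instead one rule for each applicable $\delta$, with the single new value $(\delta,i)$.
- Rejecting states have a rule with $V_r=\varnothing$. Accepting states have no rule.
- For control $(\delta,i)$, if cell $i$ differs from the symbol written by $\delta$, a rule writes that symbol. Otherwise a rule sets the control to the next state and position.

The configurations of an accepting computation tree, with the intermediate ones, form a closed set. Conversely, induction on the remaining running time shows that every reachable machine configuration in a closed set is accepting.

**The reduction.** Let the agents be all pairs $(x,v)$, with an atom $p_a$ for each agent $a$. Write $c_0=\{a_1,\dots,a_m\}$, and put
$$H_k=\{a_1,\dots,a_k\},\qquad G_r=\{(x,v):x\ne x_r\text{ or }v\in V_r\},\qquad\beta_r=\bigwedge_{a\in\gamma_r}p_a\wedge\bigwedge_x\bigvee_vp_{(x,v)}.$$
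Let $\chi$ be the conjunction of

1. $\Box_{\{(x,v)\}}\big(p_{(x,v)}\wedge\bigwedge_{v'\ne v}\neg p_{(x,v')}\big)$, for every agent $(x,v)$;
2. $\Box_{H_k}p_{a_k}\wedge\neg\Box_{H_{k-1}}p_{a_k}$, for $2\le k\le m$;
3. $\Box_{G_r}\neg\beta_r$, for every rule $r$.

This formula has depth one and polynomial size.

Suppose $\chi$ holds at a world $w$ of any belief model. By item 1, a consistent group contains at most one value for each variable. Let $Z$ be the set of configurations that, as groups, are consistent at $w$.

By item 2, $H_1$ is consistent. If $H_{k-1}$ were consistent and $H_k$ were not, then $H_{k-1}$ would be maximally consistent in $H_k$, contradicting item 2. Hence $c_0\in Z$.

Now let $\gamma_r\subseteq c\in Z$. The group $c\cap G_r$ is $c$ without its value for $x_r$. Its conjecture set includes the non-empty set $C_c(w)$, where $\beta_r$ holds by item 1. By item 3, $c\cap G_r$ is not maximally consistent in $G_r$. Any consistent proper extension within $G_r$ must add a pair $(x_r,v)$ with $v\in V_r$. Thus $Z$ is closed.

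Conversely, let $Z$ be closed and contain $c_0$. Take as worlds the members of $Z$, the groups $H_1,\dots,H_{m-1}$, and all singleton groups. Make $p_a$ true at $H$ iff $a\in H$, and put $wR_aH$ iff $a\in H$. This model is in KD45, and items 1 and 2 hold everywhere.

A world satisfying $\beta_r$ is a configuration $c\in Z$ with $\gamma_r\subseteq c$. Closure gives $c'=c[x_r:=v]\in Z$ with $v\in V_r$, so $c\cap G_r\subset c'\cap G_r$. By (†), $\Box_{G_r}$ does not quantify over $c$. Hence item 3 holds too. ∎
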